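\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}

\title{\LARGE \bf A Spanning Forest Lower Bound on the Controllability of\\ Leader-Follower Networks with Unit Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider consensus dynamics on connected undirected graphs with unit edge weights and with inputs applied at a set of leaders. We bound the rank of the controllability matrix from below using a greatest common divisor formed from counts of rooted spanning forests. The counts depend on a positive integer $s$. The bound is valid for every $s$. Once $s$ passes an explicit, large threshold, it equals the rank for every such graph and every leader set, and so dominates the bounds based on distances and zero forcing. Much smaller values of $s$ typically suffice. If at least $C n\log n$, and at most half, of the node pairs of an arbitrary $n$-node graph are flipped at random, and one leader is placed at random, then with high probability the bound with $s=n$ is $n-o(n)$, whereas those earlier bounds are $O(\log n)$.
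\end{abstract}

\section{Introduction}

In many multi-agent systems each agent moves toward the average of its neighbors, and an operator has access to only a few agents, the \emph{leaders}. How much of the state space can then be reached depends on the interaction graph and on where the leaders are. The standard measure is the rank of the controllability matrix, and one would like to express it through combinatorial quantities of the graph.

This question was studied spectrally in \cite{Tanner} and through symmetries and equitable partitions in \cite{Rahmani}. Equitable partitions give upper bounds on the rank, and the distance partition around a leader gives a lower bound \cite{Zhang}. Yaz{\i}c{\i}o\u{g}lu, Abbas and Egerstedt \cite{YAE12} proved a lower bound for several leaders using sequences of distance vectors, and extended it to weighted graphs in \cite{YAE16}. Zero forcing gives another lower bound \cite{MZC}, and the two were merged in \cite{YSAK} into one that dominates both. A recent survey is \cite{Survey}. These lower bounds hold for all positive edge weights. Consequently, they cannot exceed the rank under the least favorable weights, which may be far below the rank in the unit-weight model of \cite{YAE12}.

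In this paper we work in that model, with connected undirected graphs on $n$ nodes. The distance from a node to a leader is the least number of edges in a spanning forest that joins them. We count all such forests, with a weight $s$ for each additional tree, and obtain a lower bound $\beta_s$ from the common divisors of the counts. It holds for every integer $s\ge1$, and it equals the rank for every graph and leader set when $s\ge n^{n^2}$.

For small $s$ the bound can be weaker than the distance bound, and most of our work goes into showing how much stronger it typically is. Flip a random set of at least $Cn\log n$, and at most half, of the node pairs of any graph, and choose one leader at random. We prove that $\beta_n=n-o(n)$ with high probability, while the earlier bounds are $O(\log n)$. We also give explicit graphs on which $\beta_1\ge n-\log_2 n$ and every weight-independent bound is at most $3$.

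Several ingredients come from elsewhere. The bound can be viewed as an integer form of the Popov--Belevitch--Hautus test. Divisibility relations between eigenvalues and Smith forms appear in \cite{Rushanan,Lorenzini}, and recovering a polynomial gcd from values at a large integer is the idea of \cite{CGG}. Harmonic functions with torsion values on graphs with boundary are studied in \cite{Jekel}. For dense Erd\H{o}s--R\'enyi graphs, there are results on controllability of the adjacency matrix \cite{OT}, simplicity of the Laplacian spectrum \cite{CLNW}, and cyclicity of the sandpile group \cite{NW}. The last is the closest to our probabilistic argument. We adapt its reshuffling of neighbors and follow it in treating all primes together. Tracking a corank as a biased random walk goes back to \cite{CTV}, and perturbing an arbitrary graph at random is in the spirit of \cite{KRS}.

Section \ref{prelim} fixes the model and notation. Section \ref{main} proves the bound, and Section \ref{compute} evaluates it on two families. Section \ref{random} treats randomly perturbed networks, and Section \ref{conclusion} concludes.

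\section{Preliminaries}
\label{prelim}

Let $\G=(V,E)$ be a simple undirected graph with $n\ge2$ nodes. Its Laplacian is $L=\Delta-\mathcal A$, where $\Delta$ is the degree matrix and $\mathcal A$ the adjacency matrix. The eigenvalues of $L$ lie in $[0,n]$. If $\G$ is connected, the kernel of $L$ is spanned by the all-ones vector $\one$. There are $m\ge1$ leaders, and the columns of the $n\times m$ matrix $B$ are the unit vectors $e_k$ of the leaders. The dynamics and the controllability matrix are
\begin{equation}
\dot x=-Lx+Bu,\qquad \Gamma=\begin{bmatrix}B&(-L)B&\cdots&(-L)^{n-1}B\end{bmatrix}.
\end{equation}

Throughout, $s$ is a positive integer and
\[
M=sI+L.
\]
A \emph{rooted spanning forest} is an acyclic spanning subgraph with one marked node, the root, in each tree. Let $c(\mathcal T)$ be the number of trees of such a forest $\mathcal T$, and put
\begin{equation}
F=\sum_{\mathcal T}s^{c(\mathcal T)},\qquad
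f_{ik}=\sum_{\mathcal T:\ i\text{ lies in the tree with root }k}s^{c(\mathcal T)-1}.
\end{equation}
For $s=1$ these are plain counts of forests. The matrix-forest theorem \cite{CS} states that $F=\det M$ and that $(f_{ik})$ is the adjugate of $M$.

We write $v_p(a)$ for the exponent of a prime $p$ in an integer $a$, with $v_p(0)=\infty$. An integer vector is \emph{constant modulo $q$} if all its entries are congruent modulo $q$. The submatrix of $M$ with rows in $X$ and columns in $Y$ is $M_{XY}$. Logarithms without a base are natural.

\section{Controllability and Spanning Forests}
\label{main}

We first recall the bounds to be improved. Let $d_{ik}$ be the distance from node $i$ to leader $k$, and call $d_i=(d_{ik})_k$ the distance vector of $i$. Consider sequences of distance vectors in which each vector has a coordinate where it is strictly smaller than all later vectors. Let $\delta$ be the greatest length of such a sequence, denoted $|D^*|$ in \cite{YAE12}.

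\begin{theorem}[\cite{YAE12}]
\label{old}
If $\G$ is connected, then $\rank\Gamma\ge\delta$.
\end{theorem}

In zero forcing the leaders start black, and a black node with exactly one white neighbor turns that neighbor black. The final black set is the \emph{derived set}. Let $\delta^+$ be the value of $\delta$ when all nodes of the derived set are taken as leaders.

\begin{theorem}[\cite{YSAK}]
\label{combined}
If $\G$ is connected, then $\delta^+$ is at least $\delta$ and at least the size of the derived set, and $\rank\Gamma\ge\delta^+$. This remains true for all positive edge weights.
\end{theorem}

Both quantities are limited by the distances. The entries used at a given coordinate increase strictly along a sequence, so
\begin{equation}
\label{cap}
\delta\le m\bigl(1+\max_{i,k}d_{ik}\bigr).
\end{equation}
With one leader, forcing reaches only an initial run of nodes that are alone at their distance from the leader. The distances from a node to the derived set are then determined by its distance to the leader. Hence (\ref{cap}) also bounds $\delta^+$ when $m=1$.

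We replace the distance vector of node $i$ by its \emph{forest vector} $f_i=(f_{ik})_k\in\Z^m$, where $k$ runs over the leaders.

\medskip
\noindent\textbf{Definition} (Forest Bound): Let
\begin{equation}
\label{def}
g_s=\frac{\gcd\bigl\{\det[f_{i_1}\ \cdots\ f_{i_m}]:\ i_1,\dots,i_m\in V\bigr\}}{F^{m-1}},
\qquad
\beta_s=n-\left\lfloor\frac{\log g_s}{\log(s+1)}\right\rfloor .
\end{equation}

For a single leader $k$, the number $g_s$ is just $\gcd_i f_{ik}$.

\medskip
\noindent\textit{Example:} Take the path on nodes $1,2,3,4$ with leader $2$, and $s=1$. There are $21$ rooted spanning forests. The four nodes lie in the tree with root $2$ in $5$, $10$, $4$ and $2$ of them, respectively. Thus $g_1=1$ and $\beta_1=4$, whereas $\delta=\delta^+=3$.
\medskip

Two other descriptions of $g_s$ will be useful.

\begin{prop}
\label{index}
The number $g_s$ is the index of the lattice $M\Z^n+B\Z^m$ in $\Z^n$. It is also the number of $x\in(\R/\Z)^n$ that satisfy $Mx=0$ and vanish at every leader.
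\end{prop}
\begin{proof}
The quotient of $\Z^n$ by this lattice is the cokernel of the matrix formed by the $n-m$ follower rows of $M$. Its order is the gcd of the maximal minors of that matrix. By Jacobi's identity for minors of the adjugate, these minors are, up to sign, the numbers $\det[f_{i_1}\ \cdots\ f_{i_m}]/F^{m-1}$ with distinct $i_1,\dots,i_m$. This proves the first claim. Since $M$ is symmetric, the vectors $x$ in the second claim are exactly the characters of the quotient.
\end{proof}

In particular, adding leaders never decreases $\beta_s$. We now state the main result.

\begin{theorem}
\label{forest}
Let $\G$ be connected, with unit weights and any nonempty set of leaders. Then, for every integer $s\ge1$,
\begin{equation}
\rank\Gamma\ge\beta_s .
\end{equation}
Equality holds whenever $s\ge n^{n^2}$.
\end{theorem}
\begin{proof}
Let $W$ be the range of $\Gamma$, let $r=\dim W$, and let $\Lambda=W\cap\Z^n$. As $W$ is spanned by integer vectors, $\Z^n/\Lambda$ is a free abelian group of rank $n-r$. The matrix $L$ preserves $\Lambda$, so it acts on this group by an integer matrix $\bar L$.

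Since $L$ is symmetric, the eigenvalues $\lambda_1,\dots,\lambda_{n-r}$ of $\bar L$ are those of $L$ on $W^\perp$. Vectors in $W^\perp$ vanish at the leaders, so $\one\notin W^\perp$ and every $\lambda_i$ is positive. Their product is the integer $\det\bar L$ and is therefore at least $1$. The weighted arithmetic-geometric mean inequality gives $s+\lambda_i\ge(s+1)\lambda_i^{1/(s+1)}$. Hence the number
\[
\chi=[\Z^n:M\Z^n+\Lambda]=\det(sI+\bar L)=\prod_i(s+\lambda_i)
\]
satisfies
\begin{equation}
\label{chi}
(s+1)^{n-r}\le\chi\le(s+n)^{n-r}.
\end{equation}

Let $\Lambda_0\subseteq\Lambda$ be the lattice generated by the columns of $\Gamma$. The lattice $M\Z^n+B\Z^m$ is invariant under $L=M-sI$, so it equals $M\Z^n+\Lambda_0$. Proposition \ref{index} now yields
\begin{equation}
\label{sandwich}
\chi\le g_s\le\chi\,[\Lambda:\Lambda_0].
\end{equation}
The left inequalities in (\ref{chi}) and (\ref{sandwich}) show that the integer $n-r$ is at most $\log g_s/\log(s+1)$. This proves $r\ge\beta_s$.

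The index $[\Lambda:\Lambda_0]$ is the gcd of the $r\times r$ minors of $\Gamma$. Each column of $\Gamma$ has norm at most $n^{n-1}$, so Hadamard's inequality bounds this index by $n^{n^2-n}$. If $s\ge n^{n^2}$, then $s\ge4n^2$, and
\[
g_s\le(s+1)^{n-r}e^{n^2/s}\,n^{n^2-n}<(s+1)^{n-r+1}.
\]
Thus the floor in (\ref{def}) equals $n-r$.
\end{proof}

The relation to distances is easiest to see with one leader $k$. As a polynomial in $s$, the count $f_{ik}$ has degree $n-1-d_{ik}$. Using only $g_s\le f_{ik}$ for a farthest node $i$, and letting $s$ grow, we recover $\rank\Gamma\ge1+\max_i d_{ik}$. The improvement comes from taking the gcd over all nodes.

The base $s+1$ in (\ref{def}) cannot be increased: a star led from its center has rank $2$ and $g_s=(s+1)^{n-2}$. On the other hand, a small $s$ does not suit every graph. The complete graph with one leader has $g_1=(n+1)^{n-2}$, so $\beta_1$ is uninformative there. Maximizing over $s$ removes such exceptions.

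\begin{cor}
For every connected unit-weight network and every nonempty leader set,
\[
\delta\le\delta^+\le\max_{s\ge1}\beta_s=\rank\Gamma .
\]
\end{cor}

\section{Evaluating the Lower Bound}
\label{compute}

No enumeration of forests is needed to find $g_s$. By Proposition \ref{index}, it is the product of the invariant factors of the follower rows of $M$. It can therefore be computed in time polynomial in $n$ and $\log s$, for any number of leaders \cite{KB}. We do not claim that this is faster than computing the rank of one given $\Gamma$. However, $g_1$ can sometimes be bounded by hand for a whole family of graphs. Our first family separates $\beta_1$ from all weight-independent bounds.

\begin{prop}
\label{gap}
For every $n\ge6$ there is a connected $n$-node graph with one leader for which $\beta_1\ge n-\log_2(n-1)$, although some positive edge weights give a controllability matrix of rank at most $3$.
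\end{prop}
\begin{proof}
Take a path on nodes $1,\dots,h$, where $h=n-3$, and three more nodes $\ell,a,b$. Join the leader $\ell$ to $a$ and $b$. Join $a$ to every path node, and $b$ to every path node except $1$.

Let $x\in(\R/\Z)^n$ satisfy $(I+L)x=0$ and $x_\ell=0$. The equation at $\ell$ gives $x_b=-x_a$. The sum of all the equations then gives $x_1+\dots+x_h=0$. The equations at $a$ and $b$ become $(h+2)x_a=0$ and $x_1=(h+1)x_a$. The equations along the path determine $x_2,\dots,x_h$ in turn. Thus $x$ is determined by $x_a$, and $g_1\le h+2=n-1$.

Now put $\theta=(h-2)/(2h-2)$. For $i\ge2$, give the edge $ai$ weight $\theta$ and the edge $bi$ weight $1-\theta$. Give all other edges weight $1$. Each path node has total weight $1$ to $\{a,b\}$, and each of $a,b$ has total weight $h/2$ to the path. The indicator vectors of $\{\ell\}$, $\{a,b\}$ and the path therefore span an invariant subspace of the weighted Laplacian, and this subspace contains $e_\ell$.
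\end{proof}

The second family shows that, with unit weights, $\delta$ can be far below the rank that the distance vectors themselves guarantee.

\begin{prop}
\label{comb}
There are arbitrarily large trees with two leaders such that $\beta_1=n$, $\delta=O(\sqrt{n\log n})$, and no other graph has the same list of distance vectors.
\end{prop}
\begin{proof}
Take a path on nodes $0,\dots,2h$, called the spine, with leaders $0$ and $2h$. For $1\le j\le h$, attach to node $2j-1$ a path of $(p_j-1)/2$ new nodes, called a tooth, where $p_j$ is the $j$th odd prime. Then $n=\Theta(h^2\log h)$ and all distances are $O(h\log h)$. The estimate for $\delta$ follows from (\ref{cap}).

The principal minors of $I+L$ on teeth with $a=1,2,3,\dots$ nodes are $2,5,13,\dots$ and obey $D_a=3D_{a-1}-D_{a-2}$. So the minor on the $j$th tooth is the Fibonacci number of index $p_j$, and these minors are pairwise coprime.

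Suppose a prime $p$ divides $g_1$. By Proposition \ref{index}, there is a nonzero vector $x$ modulo $p$ with $(I+L)x\equiv0$ that vanishes at both leaders. At most one tooth has a singular block modulo $p$. On any other tooth, $x$ vanishes as soon as it vanishes at the attachment node. Using the spine equations inward from both ends, we find that $x$ vanishes outside the singular tooth, if there is one. The equations at its attachment node and along it then give $x\equiv0$, a contradiction. Hence $g_1=1$.

The node at height $a\ge0$ above spine node $i$ has distance vector $(i+a,\,2h-i+a)$. Two such vectors differ by $|i-i'|+|a-a'|$ in the maximum norm. Since teeth occur only at odd $i$, this equals $1$ only for edges of our tree. Any graph with these distance vectors is thus a connected spanning subgraph of the tree, and so is the tree itself.
\end{proof}

\section{The Lower Bound on Randomly Perturbed Networks}
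\label{random}

We now show that small values of $s$ suffice for most networks near any given topology. To \emph{flip} a pair of nodes is to add it as an edge if it is absent and to delete it if it is present. Let $\G_0=(V,E_0)$ be any simple graph, and flip a uniformly random set of $t$ pairs, where
\begin{equation}
\label{range}
C_0\,n\log n\le t\le\tfrac12\tbinom n2,\qquad 1\le s\le n .
\end{equation}
Here $C_0$ is a sufficiently large absolute constant. Put $\nu=t/n$. Both $n$ and $\nu$ are large under (\ref{range}), which we use without further comment. We make no attempt to optimize constants or exponents.

A flip changes $M$ by $\pm ww^T$ with $w=e_i-e_j$. We will show that a random flip usually removes nearly all of the largest invariant factor of $M$. Repeated flips then leave most of $\det M$ in a single invariant factor, and a random leader keeps nearly all of that factor out of $g_s$.

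Fix a prime $p$. Let $a_1\ge a_2\ge\cdots$ be the exponents of $p$ in the invariant factors of $M$, with $a_i=0$ for $i>n$. By the Smith form, we can fix an integer vector $x^*\not\equiv0\pmod p$ with $Mx^*\equiv0\pmod{p^{a_1}}$. For $k\ge0$ and $w\in\Z^n$ define
\[
\phi_k=\sum_{i>k}a_i,\qquad \iota(w)=\min\{a_1,\ v_p(w^Tx^*)\}.
\]

\begin{prop}
\label{step}
Let $M'=M\pm ww^T$ be nonsingular, and define $a_i'$ and $\phi_k'$ from $M'$. For every $k\ge1$,
\[
\phi_k'\le\phi_{k-1}\qquad\text{and}\qquad\phi_k'\le\phi_{k+1}+2\iota(w).
\]
\end{prop}
\begin{proof}
Let $N_j$ and $N_j'$ be the kernels of $M$ and $M'$ on $(\Z/p^j\Z)^n$, with orders $p^{h_j}$ and $p^{h_j'}$. Since $h_j=\sum_i\min\{a_i,j\}$, we have
\begin{equation}
\label{legendre}
\phi_k=\max_{j\ge0}\,(h_j-kj),
\end{equation}
with the maximum attained at $j=a_{k+1}$. The same holds for $M'$.

The map $x\mapsto w^Tx$ has the same kernel $N_j^0$ on $N_j$ as on $N_j'$. Hence $h_j'\le h_j+j$, and (\ref{legendre}) gives the first inequality. Moreover, $N_j'/N_j^0$ is cyclic and $p^{a_1}$ annihilates $N_j^0$. So $p^{a_1}N_j'$ is cyclic for every $j$, which means that $a_2'\le a_1$.

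Write $\iota=\iota(w)$ and let $j\le a_1$. Then $x^*\in N_j$, so $w^Tx$ takes at least $p^{j-\iota}$ values on $N_j$, and $|N_j^0|\le p^{h_j-j+\iota}$. For $x\in N_j'$, the symmetry of $M$ gives
\[
0\equiv x^{*T}M'x\equiv\pm(w^Tx^*)(w^Tx)\pmod{p^j}.
\]
Thus $w^Tx$ takes at most $p^{\iota}$ values on $N_j'$, and $h_j'\le h_j-j+2\iota$. We apply this with $j=a_{k+1}'\le a_2'\le a_1$ and obtain
\[
\phi_k'=h_j'-kj\le h_j-(k+1)j+2\iota\le\phi_{k+1}+2\iota .
\]
\end{proof}

For $\iota(w)$ to be small for most flips, the entries of $x^*$ must rarely coincide. Set
\[
\varepsilon=\nu^{-1/10},\qquad P=\nu^{2/5},\qquad k_0=\lceil3n/\sqrt\nu\rceil+2 .
\]
For each prime $p$, let $j_p$ be the largest integer with $p^{j_p}<P$, and let $q_p=p^{j_p+1}\ge P$.

\medskip
\noindent\textbf{Definition} (Typical Graph): A graph is \emph{typical} if the following hold.
\begin{itemize}
\item[(a)] It is connected, with diameter at most $5\log n$.
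\item[(b)] Every principal submatrix of $M$ has corank less than $k_0$ modulo every prime.
\item[(c)] For every prime $p$, if $x\in\Z^n$ is not constant modulo $p$ and $Mx$ is constant modulo $q_p$, then each residue class modulo $q_p$ contains fewer than $\varepsilon n$ entries of $x$.
\end{itemize}

\begin{prop}
\label{typical}
Assume (\ref{range}). If the pairs of $\G_0$ are flipped independently with a common probability $\rho\in[\nu/n,1/2]$, then the resulting graph is typical with probability at least $1-n^{-10}$.
\end{prop}
\begin{proof}
The pairs are edges independently, with probabilities in $[\rho,1-\rho]$. We will use the fact that a nonzero integer of absolute value at most $(3n)^n$ has at most $n^2$ prime divisors.

\emph{Step 1: property (a).} For $k\le n/2$, the probability that some $k$-set has fewer than $k/2$ outside neighbors is at most $n^{2k}(1-\rho)^{kn/4}\le n^{2k}e^{-k\nu/4}$. The sum over $k$ is at most $n^{-11}$. Outside this event, each ball grows by a factor of at least $3/2$ per step until it contains more than half of the nodes. This gives (a).

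\emph{Step 2: property (b).} A symmetric matrix over a field has a nonsingular principal submatrix of order equal to its rank. So if (b) fails at $p$, there are disjoint sets $R,X$ with $|X|=k_0$ such that $M_{RR}$ is invertible modulo $p$ and
\begin{equation}
\label{schur}
M_{XX}\equiv M_{XR}M_{RR}^{-1}M_{RX}\pmod p .
\end{equation}
Fix $R$, $X$ and one node $v\in X$. Reveal all pairs except those inside $X\setminus\{v\}$. The principal minor of $M$ on $R\cup\{v\}$ is now known. It is a positive integer of size at most $(2n)^n$, and $p$ must divide it. This leaves at most $n^2$ primes. For each of them, (\ref{schur}) prescribes the status of every unrevealed pair. Hence (b) fails with probability at most
\[
3^nn^2(1-\rho)^{\binom{k_0-1}{2}}\le3^nn^2e^{-9n/2}\le e^{-n}.
\]

\emph{Step 3: a way of revealing the graph.} Let $V=S\cup Z$ be a partition into nonempty sets. Fix $o\in Z$ and $\lfloor(|Z|-1)/3\rfloor$ disjoint triples in $Z\setminus\{o\}$. For each triple, let each $v\in S$ \emph{designate} two of its nodes that are either both adjacent or both nonadjacent to $v$ in $\G_0$. Call $v$ \emph{active} for the triple if exactly one of the two corresponding pairs is flipped. These events are independent, each with probability $2\rho(1-\rho)\ge\nu/n$.

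An active node is adjacent to exactly one of its two designated nodes, and a fair coin decides which. Let $\mathcal F$ be all information about the flips except these coins. Given $\mathcal F$, the coins are independent and the degrees of the nodes in $S$ are known. Thus $\mathcal F$ determines
\[
T=\begin{bmatrix}M_{SS}&-\one\\ M_{oS}&-1\end{bmatrix},
\qquad
\det T=-\det M_{SS}\,\bigl(1-M_{oS}M_{SS}^{-1}\one\bigr).
\]
The matrix $M_{SS}$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $M_{SS}^{-1}\ge0$ entrywise. As $M_{oS}\le0$, we have $\det T\ne0$. The absolute row sums of $T$ are at most $3n$, so $\det T$ has at most $n^2$ prime divisors.

Let $q$ be a power of $p$ and let $J$ be a set of triples. Consider pairs $(x,\kappa)$ modulo $q$, where $\kappa$ is a scalar and $x$ vanishes on $Z$. Let $K_J$ be the group of those pairs that satisfy $(Mx)_v\equiv\kappa$ at every node of $S$, at $o$, and at the nodes of the triples in $J$. Write $K$ for this group when $J$ consists of all triples. We record three facts.
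\begin{itemize}
\item $K_J$ is determined by $\mathcal F$ and the coins of the triples in $J$.
\item $K_\emptyset$ is the kernel of $T$ modulo $q$. If it has an element with $x\not\equiv0\pmod p$, then $p$ divides $\det T$.
\item If $|K_\emptyset|\le p^b$, then $K=K_J$ for some $J$ with $|J|\le b$. Indeed, add triples one at a time, keeping only those that shrink the group.
\end{itemize}

\emph{Step 4: a weak form of (c).} Let $c=10^{-3}$. We claim that, with probability at least $1-n^{-11}$, the following holds for all primes $p$. If $x$ is not constant modulo $p$ and $Mx$ is, then each residue class modulo $p$ contains fewer than $(1-c)n$ entries of $x$.

Since $M\one=s\one$, we may subtract a constant from a counterexample. Its support $S$ modulo $p$ then has size $k$ with $1\le k\le cn$. Fix $S$ and apply Step 3 with $q=p$ and $b=k+1$. Condition on $\mathcal F$, fix a prime $p$ dividing $\det T$ and a set $J$ with $|J|\le k+1$, and reveal the coins of $J$. Select an element of $K_J$ whose $x$ is nonzero throughout $S$, if one exists.

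If $K=K_J$, the selected element satisfies the equations of all remaining triples. Each remaining triple with an active node allows this with probability at most $1/2$, independently of the others. After averaging over $\mathcal F$, each triple outside $J$ contributes a factor of at most
\[
1-\tfrac12\bigl(1-e^{-k\nu/n}\bigr)\le\exp\bigl(-0.3\min\{k\nu/n,1\}\bigr).
\]
There are at least $n/4$ such triples, at most $(en/k)^k$ choices of $S$, and at most $en(en/k)^k$ choices of $J$. So the claim fails with probability at most
\[
\sum_{1\le k\le cn}en^3\,(en/k)^{2k}\exp\bigl(-\min\{k\nu,n\}/15\bigr)\le n^{-11}.
\]
For $k\nu\le n$ we used $\nu\ge C_0\log n$. For the other terms we used $(en/k)^{2k}\le(e/c)^{2cn}\le e^{n/30}$.

\emph{Step 5: property (c).} We need a standard anticoncentration estimate. If $y_1,\dots,y_h$ are units modulo $q$ and $\xi_1,\dots,\xi_h$ are independent fair bits, then for every $\alpha$,
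\begin{equation}
\label{LO}
\Pr\Bigl(\sum_i\xi_iy_i\equiv\alpha\Bigr)
\le\frac1q\sum_{\omega=0}^{q-1}\prod_i\Bigl|\cos\frac{\pi\omega y_i}{q}\Bigr|
\le\frac1q\sum_{\omega=0}^{q-1}\Bigl|\cos\frac{\pi\omega}{q}\Bigr|^h
\le\frac1q+\frac1{\sqrt h}.
\end{equation}
The first two steps are Fourier inversion and H\"older's inequality. The last follows from $\cos\pi\theta\le e^{-\pi^2\theta^2/2}$ for $|\theta|\le1/2$ by comparison with an integral.

Suppose that (b) and the claim of Step 4 hold, but (c) fails at $p$. After subtracting a constant, the offending $x$ vanishes modulo $q=q_p$ on a set $Z$ of size $z=\lceil\varepsilon n\rceil$. By Step 4, at least $cn$ entries of $x$ are units modulo $q$. Apply Step 3 to this $Z$. By (b), the corank of $T$ modulo $p$ is at most $k_0$, so $|K_\emptyset|\le q^{k_0}$. Hence $K=K_J$ for some $J$ with
\[
|J|\le(j_p+1)k_0\le k_0\log_2\nu\le z/100 .
\]
We bound the probability that such $Z$, $p$, $J$ and $x$ exist.

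Fix $Z$. For $Y\subseteq S$ with $|Y|\ge cn$, call a triple \emph{poor} for $Y$ if fewer than $c\nu/2$ nodes of $Y$ are active for it. By Chernoff's inequality this has probability at most $e^{-c\nu/8}$, independently over triples. The probability that some $Y$ has at least $z/50$ poor triples is therefore at most $2^n2^ze^{-c\nu z/400}\le e^{-2n}$. Summed over $Z$, this is at most $e^{-n}$.

Now condition on an $\mathcal F$ for which no $Y$ has that many poor triples. Fix $p$ dividing $\det T$ and $J$ with $|J|\le z/100$, and reveal the coins of $J$. Select an element of $K_J$ whose $x$ has at least $cn$ unit entries, if one exists, and let $Y$ be the set of their positions. At least $0.3z$ triples are neither in $J$ nor poor for $Y$. Each of them has a node designated by at least $c\nu/3$ active nodes of $Y$. By (\ref{LO}), the equation at that node holds with probability at most
\[
1/P+(c\nu/3)^{-1/2}\le2\varepsilon^4,
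\]
independently over the triples. All these equations must hold if $K=K_J$. Summing over $Z$, $p$ and $J$ gives at most
\[
(e/\varepsilon)^z\,n^2\,2^z\,(2\varepsilon^4)^{0.3z}\le n^2(7\varepsilon^{1/5})^z\le n^2e^{-z}.
\]
Since $z\ge n^{9/10}$, the failure probabilities of all the steps add up to less than $n^{-10}$.
\end{proof}

\begin{theorem}
\label{smoothed}
There are absolute constants $C_0$ and $C$ with the following property. Let $\G_0=(V,E_0)$ be any simple undirected graph on $n\ge2$ nodes, and let the integers $t,s$ satisfy (\ref{range}). Flip a uniformly random set of $t$ pairs. Let the leader set contain a node chosen uniformly at random, independently of the flips. Then, with $\nu=t/n$ and $\bar\nu=(|E_0|+t)/n$,
\begin{equation}
\mathbb E\,[\,n-\beta_s\,]\le C\,n\,\nu^{-1/10}\,\frac{\log(s+\bar\nu)}{\log(s+1)} .
\end{equation}
Moreover, the graph is connected with diameter at most $5\log n$ with probability at least $1-n^{-8}$.
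\end{theorem}
\begin{proof}
Perform the flips in random order, and let $\G_r$ be the graph after $r$ flips. Put $\tau=3k_0\le t/2$ and consider $t-\tau\le r\le t$. The law of $\G_r$ is that of Proposition \ref{typical} with $\rho=r/\binom n2$, conditioned on exactly $r$ flips. Since $r$ is the most likely number of flips, this condition has probability at least $n^{-2}$. So $\G_r$ is typical with probability at least $1-n^{-8}$, which proves the last assertion.

The arithmetic-geometric mean inequality gives, for all these graphs,
\[
\log\det M\le H:=n\log(s+2\bar\nu).
\]
Note that $Hn^{-8}\le1$. Define $u_p=j_p+v_p(s)$ and
\[
\sigma=2\sum_pu_p\log p\le2(P\log P+\log s).
\]

We claim that if the graph is typical and $a_1>u_p$, then each residue class modulo $p^{u_p+1}$ contains fewer than $\varepsilon n$ entries of $x^*$. First, $x^*$ is not constant modulo $p^{v_p(s)+1}$. Otherwise its common value $\alpha$ would be a unit, and we would have $Mx^*\equiv s\alpha\one\not\equiv0$ to that modulus. We can therefore write $x^*=\alpha\one+p^by$, where $0\le b\le v_p(s)$ and $y$ is not constant modulo $p$. Then $My$ is constant modulo $p^{a_1-b}$, and hence modulo $q_p$. Applying (c) to $y$ proves the claim.

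Given $\G_r$ with $r<t$, the next flip is uniform over at least half of all pairs. If $\G_r$ is typical, the claim shows that its vector $w$ has $\iota(w)>u_p$ with probability at most $\eta:=2\varepsilon\le1/6$. Since $\phi_{k+1}\le\phi_{k-1}$, Proposition \ref{step} gives, for every $p$ and $k\ge1$,
\[
\mathbb E[\phi_k'\mid\G_r]\le(1-\eta)\phi_{k+1}+\eta\,\phi_{k-1}+2u_p .
\]
Let $\Phi_k(r)$ be the expectation of $\sum_p\phi_k\log p$ for $\G_r$. This sum never exceeds $H$. Summing over primes and accounting for graphs that are not typical, we get
\begin{equation}
\label{rec}
\Phi_k(r+1)\le(1-\eta)\Phi_{k+1}(r)+\eta\,\Phi_{k-1}(r)+\sigma+1\qquad(k\ge1).
\end{equation}

Let $\theta=\eta/(1-\eta)$. For all $k\ge0$ and $0\le j\le\tau$ we have
\begin{equation}
\label{sol}
\Phi_k(t-\tau+j)\le H\theta^k+H\,2^{k_0-k}(3/4)^j+(j+1)(\sigma+1).
\end{equation}
For $k=0$ this follows from $\Phi_0\le H$. For $j=0$ it follows from $\Phi_k\le H$ when $k\le k_0$, and from (b), which gives $\Phi_k\le Hn^{-8}$, when $k>k_0$. The remaining cases follow from (\ref{rec}) by induction on $j$, because $(1-\eta)\theta+\eta/\theta=1$ and $(1-\eta)/2+2\eta\le3/4$.

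Take $k=1$ and $j=\tau$ in (\ref{sol}). Since $\sqrt n\le k_0\le4n/\sqrt\nu$ and $P/\sqrt\nu=\varepsilon$, we obtain
\[
\Phi_1(t)\le3\varepsilon H+H(27/32)^{k_0}+(3k_0+1)(\sigma+1)=O(\varepsilon H).
\]

It remains to use the random leader $\ell$. The $p$-part of the group $\{x\in(\R/\Z)^n:Mx=0\}$ has order $p^{a_1+\phi_1}$. It contains $x^*/p^{a_1}$, whose entry at $\ell$ has order $p^{a_1-\iota(e_\ell)}$. By Proposition \ref{index},
\[
v_p(g_s)\le\phi_1+\iota(e_\ell).
\]
In a typical graph, the claim shows that the average of $\iota(e_\ell)$ over $\ell$ is at most $u_p+\varepsilon a_1$. Therefore
\[
\mathbb E\log g_s\le\Phi_1(t)+\sigma+\varepsilon H+1=O(\varepsilon H).
\]
Dividing by $\log(s+1)$ completes the proof.
\end{proof}

For $s=n$ the ratio of logarithms is at most $2$, whatever $\G_0$ is. Markov's inequality, Theorem \ref{forest} and the single-leader case of (\ref{cap}) then give the following comparison.

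\begin{cor}
In the setting of Theorem \ref{smoothed}, let the random node be the only leader. With probability $1-O(\nu^{-1/20})$, uniformly in $\G_0$,
\[
\delta\le\delta^+\le1+5\log n
\qquad\text{and}\qquad
\rank\Gamma\ge\beta_n\ge(1-\nu^{-1/20})\,n .
\]
\end{cor}

Similarly, the plain forest counts give $\beta_1=n-o(n)$ with high probability whenever $\log\bar\nu=o(\nu^{1/10})$. This holds throughout (\ref{range}) if $\G_0$ has polylogarithmic average degree, and for every $\G_0$ if $\nu\ge\log^{11}n$.

The required number of flips is within a logarithmic factor of the best possible. If $\G_0$ is a star, then after $t$ flips all untouched follower leaves are interchangeable, so one leader gives $\rank\Gamma\le2t+3$.

\section{Conclusion}
\label{conclusion}

For connected undirected networks with unit weights, replacing distance vectors by forest vectors gives a family of lower bounds whose maximum is the rank of the controllability matrix. Small members of the family can exceed every weight-independent bound by almost $n$. They are also nearly exact for most leaders after order $n\log n$ random flips of any topology. The bounds rely on integrality, so they do not address arbitrary real weights. We leave open whether Theorem \ref{smoothed} holds for a leader fixed in advance, and whether the factor $\log n$ in (\ref{range}) can be removed.

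\end{document}
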